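\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{The Minkowski bound for Gaussian states from a single-mode integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Minkowski bound of Pirandola and Lloyd, which
estimates the quantum Chernoff bound of two $n$-mode Gaussian states from their
symplectic spectra. H\"{o}lder's inequality in phase space reduces the problem
to one integral for one thermal mode, so that neither the multimode overlap
formula nor any determinant inequality is needed.
\end{abstract}

\maketitle

\section{Introduction}

When two statistical hypotheses are tested on $N$ independent samples, the best
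achievable error probability decays exponentially in $N$, at a rate identified
by Chernoff \cite{Chernoff}. The analogous rate for two quantum states $\rho_A$
and $\rho_B$ was found in Refs.~\cite{Audenaert,Nussbaum}, and is determined by
the overlaps $Q_s=\Tr(\rho_A^s\rho_B^{1-s})$. In quantum optics, the states to
be told apart are often Gaussian \cite{Review}. Their overlaps were studied by
Calsamiglia \emph{et al.} \cite{Calsamiglia} and then by Pirandola and Lloyd
\cite{PL}. The main result of the latter work (Theorem~4 there) is the
\emph{Minkowski bound}, an upper estimate which holds for any number of modes
and involves nothing but the two symplectic spectra.

The proof in Ref.~\cite{PL} evaluates $Q_s$ first and estimates it afterwards.
It finds the correlation matrices of the normalized powers of $\rho_A$ and
$\rho_B$, and expresses $Q_s$ through the determinant and the inverse of their
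sum by a $2n$-dimensional Gaussian integration. It then invokes the Minkowski
determinant inequality and rearranges the outcome. This is the only derivation
known to us. It is the one referred to in Ref.~\cite{Spedalieri}, where the
bound is applied to asymmetric testing. Other exact expressions for $Q_s$ have
appeared since \cite{SLW,Rubboli}, and they too contain a determinant which
couples the two states.

Here we estimate first. The overlap is the integral of a product of two
characteristic functions, and H\"{o}lder's inequality splits it into one norm
for each state. These norms are unchanged by Gaussian unitaries and factorize
over the normal modes. The only integral left is
$\int_{\mathbb{R}^2}e^{-c|\bxi|^2}d^2\bxi=\pi/c$, and a suitable H\"{o}lder
exponent gives exactly the Minkowski bound. The correlation matrices of the
powers, the multimode integration and the determinant inequality all drop out of
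the argument. What we share with Ref.~\cite{PL} is the textbook background
(normal modes and the Parseval relation) and the fact that a power of a thermal
state is proportional to a thermal state \cite{Calsamiglia}, which we verify in
one line. The price is that the exact value of $Q_s$ is not obtained along the
way.

The idea has classical roots. Bellman proved the log-concavity of the
determinant by applying H\"{o}lder's inequality to Gaussian integrals
\cite{Bellman}, and tuning a weight to turn a product bound into a sum bound is
a standard step in Brunn--Minkowski theory \cite{Gardner}. The $L^p$ norms of
phase-space functions are also well studied \cite{Lieb,Hahn}. Our contribution
is to use Bellman's device on the quantum overlap itself, where it removes both
the exact formula and the matrix inequality.

We proceed as follows. Sec.~\ref{GaussSEC} lists the facts about Gaussian states
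that we use and computes the relevant norm (Lemma~\ref{NormLEM}).
Sec.~\ref{ChernoffSEC} recalls the quantum Chernoff bound. In
Sec.~\ref{BoundSEC} we prove the Minkowski bound (Theorem~\ref{MainTHM}), recover
the weaker Young bound, and discuss an example. We conclude in
Sec.~\ref{EndSEC}.

\section{Gaussian states in brief\label{GaussSEC}}

We adopt the units of Ref.~\cite{PL}, so that the quadratures
$\hat{\mathbf{x}}=(\hat{q}_1,\hat{p}_1,\ldots,\hat{q}_n,\hat{p}_n)^T$ of $n$
bosonic modes obey $[\hat{q}_k,\hat{p}_l]=2i\delta_{kl}$. A trace-class operator
$X$ has the characteristic function
\begin{equation}
\chi_X(\bxi):=\Tr\big(X e^{i\hat{\mathbf{x}}^T\bxi}\big)~,\qquad
\bxi\in\mathbb{R}^{2n}~,
\end{equation}
and any two such operators satisfy the Parseval relation \cite{Holevo} (see also
Appendix~\ref{ToolsAPP})
\begin{equation}
\Tr(XZ)=\int\frac{d^{2n}\bxi}{\pi^n}\,\chi_X(\bxi)\,\chi_Z(-\bxi)~.
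\label{Parseval}
\end{equation}

Gaussian states are those with a Gaussian characteristic function. The basic
example is the thermal state of one mode with variance $\nu\geq1$. Its expansion
in number states and its characteristic function are
\begin{gather}
\sigma(\nu)=2\sum_{j=0}^{\infty}\frac{(\nu-1)^j}{(\nu+1)^{j+1}}\,
|j\rangle\langle j|~,\label{Thermal}\\
\chi_{\sigma(\nu)}(\bxi)=e^{-\nu|\bxi|^2/2}~,\label{ThermalChi}
\end{gather}
with $\sigma(1)=|0\rangle\langle0|$. By Williamson's theorem, every $n$-mode
Gaussian state has a normal mode decomposition \cite{Review}
\begin{equation}
\rho=\hat{U}\left[\sigma(\nu_1)\otimes\cdots\otimes\sigma(\nu_n)\right]
\hat{U}^{\dagger}~,\label{Normal}
\end{equation}
where the numbers $\nu_k\geq1$ form the \emph{symplectic spectrum} of $\rho$ and
$\hat{U}$ is a Gaussian unitary. This means that
$\hat{U}^{\dagger}\hat{\mathbf{x}}\hat{U}=\mathbf{S}\hat{\mathbf{x}}+
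\bar{\mathbf{x}}$ for a real vector $\bar{\mathbf{x}}$ and a symplectic matrix
$\mathbf{S}$, whence
\begin{equation}
|\chi_{\hat{U}X\hat{U}^{\dagger}}(\bxi)|=|\chi_X(\mathbf{S}^T\bxi)|~.
\label{Covariance}
\end{equation}
All we need to know about $\mathbf{S}^T$ is that it preserves volume.

\subsection{A phase-space norm and its value on powers of Gaussian states}

For $0<\theta<1$, let $L_\theta(X)$ be the $L^{1/\theta}$ norm of the
characteristic function of $X$,
\begin{equation}
L_\theta(X):=\left[\int\frac{d^{2n}\bxi}{\pi^n}\,
|\chi_X(\bxi)|^{1/\theta}\right]^{\theta}.\label{Norm}
\end{equation}
As in Ref.~\cite{PL}, we write
\begin{equation}
\Phi_p^{\pm}(x):=(x+1)^p\pm(x-1)^p~.
\end{equation}
Both functions are strictly positive for $x\geq1$ and $p>0$.

\begin{lemma}
\label{NormLEM}Let $\rho$ be an $n$-mode Gaussian state with symplectic spectrum
$\{\nu_k\}$. For $p>0$ and $0<\theta<1$, the operator $\rho^p$ is trace class
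and
\begin{equation}
L_\theta(\rho^p)=\prod_{k=1}^{n}\frac{2^{p}\,(2\theta)^{\theta}}
{\Phi_p^{+}(\nu_k)^{\theta}\,\Phi_p^{-}(\nu_k)^{1-\theta}}~.\label{NormValue}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}~The norm $L_\theta$ is invariant under Gaussian
unitaries, by Eq.~(\ref{Covariance}). It is multiplicative over tensor products,
because $\chi$ is. Since
$\rho^p=\hat{U}[\bigotimes_k\sigma(\nu_k)^p]\hat{U}^{\dagger}$, it is enough to
treat $\rho=\sigma(\nu)$.

Put $u=(\nu+1)^p$, $v=(\nu-1)^p$ and $\lambda=(u+v)/(u-v)$. Then
$(\lambda-1)/(\lambda+1)=v/u$, and Eq.~(\ref{Thermal}) gives
\begin{equation}
\sigma(\nu)^p=2^p\sum_{j=0}^{\infty}\frac{v^j}{u^{j+1}}\,|j\rangle\langle j|
=\frac{2^p}{u-v}\,\sigma(\lambda)~.
\end{equation}
By Eq.~(\ref{ThermalChi}),
\begin{equation}
L_\theta[\sigma(\lambda)]=\left[\int\frac{d^2\bxi}{\pi}\,
e^{-\lambda|\bxi|^2/(2\theta)}\right]^{\theta}
=\left(\frac{2\theta}{\lambda}\right)^{\theta}.
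\end{equation}
The claim follows, since $u\pm v=\Phi_p^{\pm}(\nu)$.~$\blacksquare$

\section{The quantum Chernoff bound\label{ChernoffSEC}}

Suppose that we receive $N$ copies of a state which is either $\rho_A$ or
$\rho_B$, with equal prior probabilities. Let $P^{(N)}$ be the probability of a
wrong guess under the best joint measurement. The quantum Chernoff bound
\cite{Audenaert} states that
\begin{equation}
P^{(N)}\leq P_{QC}^{(N)}:=\frac12\Big[\inf_{0\leq s\leq1}Q_s\Big]^N,
\label{QCB}
\end{equation}
where
\begin{equation}
Q_s:=\Tr\big(\rho_A^s\rho_B^{1-s}\big)~.
\end{equation}
Every upper estimate of $Q_s$ is therefore an upper estimate of the error
probability. The proof below uses only the definition of $P_{QC}^{(N)}$.

\section{Bounds from the symplectic spectra\label{BoundSEC}}

We now prove Theorem~4 of Ref.~\cite{PL} in its full generality. The two states
may have any displacements and any correlations, and some or all of their normal
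modes may be pure.

\begin{theorem}[Minkowski bound \cite{PL}]
\label{MainTHM}Let $\rho_A$ and $\rho_B$ be $n$-mode Gaussian states whose
symplectic spectra are $\{\alpha_k\}$ and $\{\beta_k\}$. Define
\begin{equation}
M_s:=\left(\frac{4}{a+b}\right)^{n},\label{Ms}
\end{equation}
where
\begin{align}
a&:=\prod_{k=1}^{n}\left[\Phi_s^{+}(\alpha_k)\,
\Phi_{1-s}^{-}(\beta_k)\right]^{1/n},\\
b&:=\prod_{k=1}^{n}\left[\Phi_s^{-}(\alpha_k)\,
\Phi_{1-s}^{+}(\beta_k)\right]^{1/n}.
\end{align}
Then $Q_s\leq M_s$ for $0<s<1$ and, for every $N\geq1$,
\begin{equation}
P_{QC}^{(N)}\leq M^{(N)}:=\frac12\Big[\inf_{0\leq s\leq1}M_s\Big]^N.
\label{Minkowski}
\end{equation}
\end{theorem}

\noindent\textbf{Proof.}~Fix $0<s<1$, so that $a,b>0$. For any $0<\theta<1$,
apply H\"{o}lder's inequality to Eq.~(\ref{Parseval}) and insert
Lemma~\ref{NormLEM}:
\begin{align}
Q_s&\leq L_\theta(\rho_A^s)\,L_{1-\theta}(\rho_B^{1-s})\notag\\
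&=\prod_{k=1}^{n}\frac{4\,\theta^{\theta}(1-\theta)^{1-\theta}}
{[\Phi_s^{+}(\alpha_k)\Phi_{1-s}^{-}(\beta_k)]^{\theta}
[\Phi_s^{-}(\alpha_k)\Phi_{1-s}^{+}(\beta_k)]^{1-\theta}}\notag\\
&=\left[4\left(\frac{\theta}{a}\right)^{\theta}
\left(\frac{1-\theta}{b}\right)^{1-\theta}\right]^{n}.\label{Chain}
\end{align}
Choose $\theta=a/(a+b)$. Both fractions in the last line become $1/(a+b)$, so
that $Q_s\leq M_s$. Taking the infimum gives Eq.~(\ref{Minkowski}), because
$M_s$ is continuous on $[0,1]$ \cite{Endpoints}.~$\blacksquare$

\medskip

The quantities $a$ and $b$ are the products denoted by
$\prod_k\Psi_s(\alpha_k,\beta_k)$ and $\prod_k\Psi_{1-s}(\beta_k,\alpha_k)$ in
Ref.~\cite{PL}, so Eq.~(\ref{Ms}) is the same function $M_s$ as there. The second
bound of that work (Corollary~5 there) is the right hand side of
Eq.~(\ref{Chain}) at $\theta=1/2$.

\begin{corollary}[Young bound \cite{PL}]
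In the setting of Theorem~\ref{MainTHM}, let
$\Gamma_p(x):=[(x+1)^{2p}-(x-1)^{2p}]^{-1/2}$ and
\begin{equation}
Y_s:=2^n\prod_{k=1}^{n}\Gamma_s(\alpha_k)\,\Gamma_{1-s}(\beta_k)~,
\end{equation}
where the value $+\infty$ is allowed at $s=0,1$. Then
\begin{equation}
M^{(N)}\leq\frac12\Big[\inf_{0\leq s\leq1}Y_s\Big]^N.
\end{equation}
\end{corollary}

\noindent\textbf{Proof.}~From $\Gamma_p^{-2}=\Phi_p^{+}\Phi_p^{-}$ we get
$Y_s=(2/\sqrt{ab})^n$. Since $a+b\geq2\sqrt{ab}$, we have
$M_s\leq Y_s$.~$\blacksquare$

\medskip

By Eq.~(\ref{Parseval}), $L_{1/2}$ is the Hilbert--Schmidt norm. For $0<s<1$ we
thus have
\begin{equation}
Y_s=\sqrt{\Tr\rho_A^{2s}\;\Tr\rho_B^{2(1-s)}}~,
\end{equation}
and $Q_s\leq Y_s$ is just the Cauchy--Schwarz inequality for operators.

\subsection{The role of phase space: a two-mode example}

The last remark suggests a further shortcut. One might try to obtain
$Q_s\leq M_s$ from the eigenvalues of the two density operators alone, for
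instance from H\"{o}lder's inequality for Schatten norms. The following example
rules this out. Take $s=1/2$ and
\begin{equation}
\rho_A=\sigma(1)\otimes\sigma(\tfrac54)~,\quad
\rho_B=\sigma(\tfrac54)\otimes\sigma(\tfrac{17}{8})~.
\end{equation}
Here $a=\sqrt2$ and $b=2\sqrt2$, so that $\theta=1/3$, $M_{1/2}=8/9$ and
$Y_{1/2}=1$. On the number state $|j,l\rangle$, the operators $\sqrt{\rho_A}$
and $\sqrt{\rho_B}$ have the eigenvalues
\begin{equation}
A_{jl}=\tfrac{2\sqrt2}{3}\,\delta_{j0}\,3^{-l}~,\quad
B_{jl}=\tfrac{8\sqrt2}{15}\,3^{-j}\left(\tfrac35\right)^{l}.
\end{equation}
Hence $Q_{1/2}=\frac{32}{45}\sum_{l\geq0}5^{-l}=8/9$, and the bound $M_{1/2}$ is
attained.

Now conjugate $\rho_A$ by the non-Gaussian unitary that exchanges $|0,3\rangle$
with $|1,0\rangle$ and fixes the other number states. Its eigenvalues are
unchanged, but the overlap becomes
\begin{equation}
\tfrac89+A_{03}\,(B_{10}-B_{03})>M_{1/2}~,
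\end{equation}
because $1/3>(3/5)^3$. An estimate which is invariant under arbitrary unitaries
acting on one of the states therefore cannot yield $Q_s\leq M_s$ in general. The
norm $L_\theta$ escapes this obstruction while keeping the invariance under
Gaussian unitaries, which is all that the proof requires.

\section{Conclusion\label{EndSEC}}

We have shown that the Minkowski bound of Ref.~\cite{PL}, for arbitrary Gaussian
states of $n$ modes, is H\"{o}lder's inequality for the characteristic functions
of $\rho_A^s$ and $\rho_B^{1-s}$, with exponents $1+b/a$ and $1+a/b$. The Young
bound is the same inequality with both exponents equal to $2$. Because the two
states are separated at the first step, each can be brought to its own normal
form, and the calculation concerns a single thermal mode. This also explains why
the resulting bounds see the states only through their symplectic spectra.

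\appendix

\section{Basic analytic tools\label{ToolsAPP}}

Besides the normal mode decomposition, we have relied on two textbook results.
We recall their standard proofs, which also fixes the normalization in
Eq.~(\ref{Parseval}).

\begin{theorem}[H\"{o}lder's inequality]
If $f,g\geq0$ are integrable and $0<\theta<1$, then
\begin{equation}
\int f^{\theta}g^{1-\theta}\leq
\left(\int f\right)^{\theta}\left(\int g\right)^{1-\theta}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.}~The claim is trivial if $\int f=0$ or $\int g=0$.
Otherwise, rescale so that $\int f=\int g=1$ and integrate
$f^{\theta}g^{1-\theta}\leq\theta f+(1-\theta)g$.~$\blacksquare$

\medskip

\noindent In Eq.~(\ref{Chain}) we took
$f(\bxi)=|\chi_{\rho_A^s}(\bxi)|^{1/\theta}$ and
$g(\bxi)=|\chi_{\rho_B^{1-s}}(-\bxi)|^{1/(1-\theta)}$.

\begin{theorem}[Parseval relation]
Eq.~(\ref{Parseval}) holds for all trace-class operators $X$ and $Z$.
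\end{theorem}

\noindent\textbf{Proof.}~Write
$\hat{\mathbf{x}}^T\bxi=\mathbf{u}\cdot\hat{\mathbf{q}}+
\mathbf{v}\cdot\hat{\mathbf{p}}$. The operator $e^{i\hat{\mathbf{x}}^T\bxi}$ maps
a wave function $\psi(\mathbf{q})$ to
$e^{i\mathbf{u}\cdot(\mathbf{q}+\mathbf{v})}\psi(\mathbf{q}+2\mathbf{v})$. If $X$
has finite rank and position kernel $K$, it follows that
\begin{equation}
\chi_X(\bxi)=\int d^n\mathbf{y}\;e^{i\mathbf{u}\cdot\mathbf{y}}\,
K(\mathbf{y}+\mathbf{v},\mathbf{y}-\mathbf{v})~.
\end{equation}
Plancherel's theorem in $\mathbf{u}$ and a change of variables give
$\int|\chi_X|^2=\pi^n\int|K|^2=\pi^n\Tr(X^{\dagger}X)$. A trace-class $X$ is a
limit in trace norm of operators of finite rank. Their characteristic functions
converge uniformly to $\chi_X$ and form a Cauchy sequence in $L^2$, so the
identity $\int|\chi_X|^2=\pi^n\Tr(X^{\dagger}X)$ persists. Polarization, together
with $\overline{\chi_{Z^{\dagger}}(\bxi)}=\chi_Z(-\bxi)$, yields
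Eq.~(\ref{Parseval}).~$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Endpoints} As in the example of Ref.~\cite{PL}, we read
$\Phi_p^{\pm}(1)=2^p$ also at $p=0$. Then $a$ and $b$ are continuous on $[0,1]$,
and $a+b$ never vanishes, since $a\geq2$ at $s=0$ and $b\geq2$ at $s=1$. With the
alternative convention $0^0=1$ one has $M_0=M_1=1$, and Eq.~(\ref{Minkowski})
remains true because $Q_0,Q_1\leq1$.
\end{thebibliography}

\end{document}
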